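# Weak sequential closure of measurable gradient constraints and relaxation of scalar integrals without upper growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar functions in $W^{1,p}(\Omega)$, $\Omega\subset\mathbb R^d$, $1<p<\infty$, whose gradient is confined to a measurable family of closed sets. More generally, we study integrals $\int f(x,\nabla u)\,dx$ with a nonnegative normal integrand. We assume no upper growth bound and no continuity in $x$. The weak sequential relaxation is always convex. We prove a pointwise formula for it when $p>d-1$ and the convex hull of the gradients of finite-energy functions has dimension $0$ or $d$ almost everywhere. The condition on $p$ is sharp, but it can be replaced by a Slater condition. In particular, for every $p$ and for free or Lipschitz boundary values, the relaxation is $\int f^{**}(x,\nabla u)\,dx$ whenever $f\ge c|\xi|^p$ and each $f(\cdot,\xi)$ is integrable. For bounded measurable constraints, we characterize when exact solutions are dense among relaxed ones. This result needs the dimension condition only for $d\ge3$.

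**Keywords:** differential inclusion, measurability, relaxation, Sobolev spaces, weak sequential closure

**MSC:** 49J45, 49J53, 35F21, 28B20

## 1 Introduction

Pointwise constraints on the gradient of a function occur in the calculus of variations, in Hamilton–Jacobi equations, and in optimal control. They lead to sets

$$\mathcal S_C:=\{u\in\mathcal U\mid \nabla u(x)\in C(x)\text{ for a.a. }x\in\Omega\}.$$

Here $\mathcal U$ is $W^{1,p}(\Omega)$ or a Dirichlet class in it, and $C\colon\Omega\rightrightarrows\mathbb R^d$ is measurable with closed values, which may be nonconvex and unbounded.

Mehlitz and Wachsmuth [2017, Theorem 3.8] determined the weak sequential closure of pointwise defined sets in nonatomic Lebesgue spaces. It consists of those $v$ for which $\int\gamma_{C(x)}(v(x))\,dx$ is finite, where $\gamma_{C(x)}(\xi)$ is the least $p$-th moment of a convex combination of points of $C(x)$ with mean $\xi$. Their proof glues functions along arbitrary measurable sets. Gradients cannot be glued in this way, and for measurable $C$ the inclusion may have no solution although the convexified inclusion has strict solutions (Example 4.7).

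We extend their formula to gradients and to general integrals $I_f(u)=\int_\Omega f(x,\nabla u)\,dx$. Let $D(x)$ be the closed convex hull of the values at $x$ of the gradients of all functions with finite energy. Set $f=+\infty$ outside $D$, which does not change $I_f$. Suppose that $D(x)$ is a point or has interior for almost every $x$, and that $p>d-1$. Then Theorem 4.1 and Corollary 4.2 give

$$\inf_{u_k\rightharpoonup u}\ \liminf_{k\to\infty} I_f(u_k)=\begin{cases}\displaystyle\int_\Omega \operatorname{co}f(x,\nabla u)\,dx&\text{if }\displaystyle\int_\Omega\operatorname{co}\big(f+|\cdot|^p\big)(x,\nabla u)\,dx<\infty,\\[2mm]+\infty&\text{otherwise,}\end{cases}\tag{1}$$

where $\operatorname{co}$ denotes convexification in the gradient variable. The formula can fail for every $p\le d-1$ (Example 4.9), but it holds for all $p$ under a Slater condition.

The classical relaxation theorems either impose matching upper and lower growth or work with Lipschitz functions, see Ekeland and Temam [1976], Marcellini and Sbordone [1980], and the survey of Benešová and Kružík [2017]. Approximation by Lipschitz functions is obstructed in general by the Lavrentiev phenomenon, see Zhikov [1995]. Carbone and De Arcangelis [2002] treat extended-valued integrands, mainly autonomous or periodic ones. Sychev [2004] works instead with competitors that are differentiable almost everywhere, which is automatic for $p>d$. Corollary 4.3 gives the relaxation formula for every $p$, with free or Lipschitz boundary values, as soon as $f$ is $p$-coercive and each $f(\cdot,\xi)$ is integrable. We know of no earlier result of this generality.

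For bounded inclusions, the theorems of Bressan and Flores [1994], De Blasi and Pianigiani [1999], and Dacorogna and Marcellini [1999] use continuity in $x$ and strict subsolutions. Theorem 4.4 gives a necessary and sufficient condition for the density of exact solutions with measurable data. It requires the dimension condition above if $d\ge3$, and no such condition in the plane. Corollary 4.6 then represents the relaxation of a coercive measurable supremal functional in supremal form, under an equicontinuity assumption if $d\ge3$. Earlier descriptions were a difference quotient [Garroni et al., 2006] and the level convex envelope of the functional [Prinari, 2009].

Several tools are borrowed. Zigzag functions and the pyramids of Cellina [1993] are classical. The use of continuity points of the gradient map is due to Kirchheim [2001], and the choice of good spheres for $p>d-1$ goes back to Goffman and Ziemer [1970]. The planar case rests on a theorem of De Philippis and Rindler [2016] and on a duality argument in the spirit of Bouchitté et al. [2005]. The main new step is in Theorem 3.6. There, every cutoff and correction is built from differences of finite-energy functions, so the energy is controlled by convexity alone.

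Section 2 fixes the notation. Section 3 proves a bang-bang principle for convex integrands. Section 4 derives the closure and relaxation formulas and ends with counterexamples. Vector-valued functions and integrands depending on $u$ are not treated.

## 2 Notation

### Basic notation

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $p\in(1,\infty)$, and $V$ is either $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$. We fix $u_0\in W^{1,p}(\Omega)$ and put $\mathcal U:=u_0+V$. The weak closure and the set of weak limits of sequences are denoted by $\operatorname{cl}_w$ and $\operatorname{cl}_w^{\rm seq}$. We write $\operatorname{ext}$ for the set of extreme points, and $\iota_C$ for the function that is $0$ on $C$ and $+\infty$ elsewhere.

We use three standard facts, see Evans and Gariepy [2015].

- The gradients of two Sobolev functions agree a.e. where the functions agree.
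- Up to a null set, $\Omega$ is a countable union of measurable sets on each of which a given Sobolev map and its derivative agree with a $C^1$ map and its derivative.
- If $Y\in V^N$ and $Q\colon\mathbb R^N\to\mathbb R$ is Lipschitz, then mollifying $Q$ gives

$$Q\circ Y-Q(0)\in V,\qquad \nabla(Q\circ Y)\in\{DY^\top b\mid |b|\le\operatorname{Lip}Q\}\quad\text{a.e.}\tag{2}$$

For $\delta>0$, let $s_\delta(t):=\operatorname{dist}(t,\delta\mathbb Z)$, and let $T_\delta$ be the truncation to $[-\delta,\delta]$. The *zigzags* of $v,v'\in\mathcal U$ are

$$P^\pm:=\frac{v+v'}2\pm s_\delta\Big(\frac{v-v'}2\Big)\in\mathcal U.\tag{3}$$

At almost every point, $(\nabla P^+,\nabla P^-)$ is a permutation of $(\nabla v,\nabla v')$.

### Integrands

A *normal integrand* is a Lebesgue–Borel measurable function $f\colon\Omega\times\mathbb R^d\to[0,\infty]$ that is lower semicontinuous in its second argument. We often omit $x$. On $\mathcal U$ we define

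$$I_f(u):=\int_\Omega f(x,\nabla u)\,dx,\qquad \bar I_f(u):=\inf\Big\{\liminf_{k\to\infty}I_f(u_k)\ \Big|\ u_k\in\mathcal U,\ u_k\rightharpoonup u\text{ in }W^{1,p}(\Omega)\Big\},$$

and $\operatorname{dom}I_f:=\{u\in\mathcal U\mid I_f(u)<\infty\}$. Let $\operatorname{co}f(x,\xi)$ be the infimum of $\sum_i\lambda_if(x,\xi_i)$ over all finite convex combinations $\xi=\sum_i\lambda_i\xi_i$. For $\varepsilon\in(0,1]$, set

$$f_\varepsilon:=f+\varepsilon|\cdot|^p,\qquad g_\varepsilon:=\operatorname{co}f_\varepsilon,\qquad\gamma_f:=g_1 .$$

Each $g_\varepsilon$ is a convex normal integrand, and the infimum defining it is attained where it is finite, see [Rockafellar and Wets, 1998, Corollary 3.47, Theorem 14.50]. For $f=\iota_C$, the function $\gamma_f(x,\cdot)$ is the cost $\gamma_{C(x)}$ of the introduction. Directly from the definitions,

$$\varepsilon\gamma_f\le g_\varepsilon\le\gamma_f,\qquad g_\varepsilon\searrow\operatorname{co}f,\qquad \bar I_{f_\varepsilon}\searrow\bar I_f\qquad\text{as }\varepsilon\searrow0.\tag{4}$$

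The last relation holds because weakly convergent sequences are bounded. By coercivity and Rellich's theorem, $\bar I_{f_\varepsilon}$ is the lower semicontinuous envelope of $I_{f_\varepsilon}$ for convergence in $L^p(\Omega)$.

### Gradient hulls

Let $\mathcal A\subset\mathcal U$ be nonempty, and let $\{v_n\}$ be norm dense in $\mathcal A$. The *gradient hull* of $\mathcal A$ is

$$D_{\mathcal A}(x):=\overline{\operatorname{conv}}\,\{\nabla v_n(x)\mid n\in\mathbb N\}.$$

Every $v\in\mathcal A$ satisfies $\nabla v\in D_{\mathcal A}$ a.e. Hence, up to null sets, $D_{\mathcal A}$ does not depend on the chosen sequence. Let $\Omega_{\mathcal A}$ be the measurable set on which $D_{\mathcal A}(x)$ has interior. Let $\mathcal G_{\mathcal A}$ be the σ-algebra generated by the null sets and the differences $v-v'$ with $v,v'\in\mathcal A$.

**Definition 2.1.** The set $\mathcal A$ is *nondegenerate* if $D_{\mathcal A}(x)$ is a singleton for a.a. $x\notin\Omega_{\mathcal A}$. It *separates points* if every measurable subset of $\Omega_{\mathcal A}$ belongs to $\mathcal G_{\mathcal A}$. A function $v\in\mathcal A$ is a *Slater point* if, for every $\phi\in C_c^1(\Omega)$, there is $t>0$ with $v+t\phi\in\mathcal A$.

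A set with a Slater point is nondegenerate and separates points. To see this, take for $\phi$ the coordinate functions, cut off outside an exhausting sequence of compact sets.

## 3 A bang-bang principle for gradients

### 3.1 Convexity of the relaxation

The following consequence of the zigzag construction needs no further assumption. For supremal functionals, compare Garroni et al. [2006] and Prinari [2009].

**Proposition 3.1.** *For every normal integrand $f$, the functional $\bar I_f$ is convex. For every measurable closed-valued $C$, the set $\operatorname{cl}_w^{\rm seq}\mathcal S_C$ is convex and norm dense in $\operatorname{cl}_w\mathcal S_C$. In particular, $\mathcal S_C$ is weakly closed if and only if it is weakly sequentially closed.*

*Proof.* The zigzags (3) satisfy $I_{f_\varepsilon}(P^+)+I_{f_\varepsilon}(P^-)=I_{f_\varepsilon}(v)+I_{f_\varepsilon}(v')$, and they lie within $\delta$ of $(v+v')/2$. Apply this along two recovery sequences, with $\delta\to0$, and choose the better sign each time. This shows that $\bar I_{f_\varepsilon}$ is midpoint convex. Being lower semicontinuous, it is convex, and so is $\bar I_f$ by (4). The remaining claims follow from $\operatorname{cl}_w^{\rm seq}\mathcal S_C=\operatorname{dom}\bar I_{\iota_C}$ and Mazur's theorem. □

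### 3.2 Separation of points

For the rest of Section 3, we make the following assumption.

**Assumption 3.2.** *The normal integrand $g$ is convex in $\xi$ and satisfies $g(x,\xi)\ge\varepsilon|\xi|^p-c_0$ for some $\varepsilon,c_0>0$. The set $\mathcal R:=\operatorname{dom}I_g$ is nonempty.*

We abbreviate $D:=D_{\mathcal R}$, $\Omega_+:=\Omega_{\mathcal R}$, and $\mathcal G:=\mathcal G_{\mathcal R}$. Fix a norm dense sequence $\{v_n\}_{n\ge0}$ in the convex set $\mathcal R$ that contains all its rational convex combinations. After discarding a null set, the points $\nabla v_n(x)$ are dense in $D(x)$, and $g(x,\cdot)$ is finite at each of them. Put

$$Y_N:=(v_1-v_0,\dots,v_N-v_0)\in V^N.$$

By density, $\mathcal G$ is generated by the null sets and the maps $Y_N$.

**Lemma 3.3.** *If $\mathcal R\subset W^{1,s}(\Omega)$ for some $s\in[p,\infty)$ with $s>d-1$, then $\mathcal R$ separates points. In particular, this holds if $p>d-1$.*

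*Proof.* Let $x_0\in\Omega_+$ be an $L^s$-Lebesgue point of every $\nabla v_n$. Choose $v_{n_0},\dots,v_{n_d}$ whose gradients at $x_0$ are affinely independent. Let $v\in\mathcal R$ be their arithmetic mean and put $z_i:=v_{n_i}-v$. Then, for some $\kappa>0$,

$$\ell(y):=\min_i\nabla z_i(x_0)\cdot y\le-2\kappa|y|\qquad\forall y\in\mathbb R^d.$$

Let $z_{i,r}$ be the function $y\mapsto z_i(x_0+ry)/r$ minus its mean over the ball $B(0,2)$. By Poincaré's inequality, $z_{i,r}\to\nabla z_i(x_0)\cdot y$ in $W^{1,s}(B(0,2))$ as $r\to0$.

Fubini's theorem provides radii $\varrho_r\in(1,2)$ for which the errors also tend to zero in $W^{1,s}$ of the sphere of radius $\varrho_r$. Since $s>d-1$, they tend to zero uniformly on these spheres. For $d=1$, uniform convergence is immediate. Thus, $\min_iz_{i,r}<-\kappa$ on the sphere for small $r$.

Define

$$\phi_r(x_0+ry):=r\big(\kappa+\min_iz_{i,r}(y)\big)^+\quad\text{for }|y|<\varrho_r,$$

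and extend it by zero. Then $\phi_r\in W_0^{1,p}(\Omega)$. The gradient of $v+\phi_r$ agrees a.e. with one of $\nabla v,\nabla v_{n_0},\dots,\nabla v_{n_d}$, so $v+\phi_r\in\mathcal R$. Hence, $G_r:=\{\phi_r>0\}$ belongs to $\mathcal G$, and $G_r\subset B(x_0,2r)$. Since $\min_iz_{i,r}\to\ell$ in measure, we also have $\liminf_{r\to0}r^{-d}|G_r|>0$.

Now let $A\subset\Omega_+$ be measurable, and let $e$ be the conditional expectation of $\chi_A$ given $\mathcal G$. The functions $e$ and $\chi_A$ have the same mean over each $G_r$. Lebesgue's differentiation theorem gives $e=\chi_A$ a.e. on $\Omega_+$. Since $e\ge0$ and $\int e=|A|$, this equality holds a.e. on $\Omega$. Thus, $A\in\mathcal G$. □

### 3.3 Generic extremality

Equip $\mathcal R$ with the metric

$$\rho(u,v):=\|u-v\|_{L^p}+|I_g(u)-I_g(v)|.$$

Let $\mathcal R^\ast$ be the set of continuity points of the map $\nabla\colon(\mathcal R,\rho)\to L^1(\Omega;\mathbb R^d)$.

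**Lemma 3.4.** *The set $\mathcal R^\ast$ is dense in $(\mathcal R,\rho)$.*

*Proof.* Extended by $+\infty$, the functional $I_g$ is lower semicontinuous on $L^p(\Omega)$. Its graph is the closed epigraph minus the union of the upward translates of the epigraph by $1/k$, $k\in\mathbb N$. Hence, the graph is a $G_\delta$ subset of $L^p(\Omega)\times\mathbb R$, and $(\mathcal R,\rho)$ is completely metrizable.

The map $\nabla$ is a pointwise limit of continuous maps, namely the mollified gradients on an exhausting sequence of compact sets. By Baire's theorem on such limits, its continuity points are dense. □

The next lemma provides a substitute for an interior point. Choose $\alpha_n>0$ with $\sum_n\alpha_n=1$ and $\sum_n\alpha_n(\|v_n\|_{W^{1,p}}+I_g(v_n))<\infty$. Define

$$v_*:=\sum_n\alpha_nv_n\in\mathcal U,\qquad m:=\sum_n\alpha_ng(\nabla v_n)\in L^1(\Omega),$$

and the closed, convex, symmetric sets

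$$Z(x):=\{z\in\mathbb R^d\mid g(x,\nabla v_*(x)\pm z)\le2m(x)\}.$$

**Lemma 3.5.** *For every $N$ there is $r_N>0$ such that every Lipschitz function $Q\colon\mathbb R^N\to\mathbb R$ satisfies*

$$\nabla(Q\circ Y_N)\in\frac{\operatorname{Lip}Q}{r_N}\,Z\quad\text{a.e.}$$

*Proof.* Let $r_N:=\min_{n\le N}\alpha_n/N$ and $|b|\le r_N$. Then $\nabla v_*\pm DY_N^\top b$ is a countable convex combination of the $\nabla v_n$ with weights in $[0,2\alpha_n]$. Convexity and lower semicontinuity of $g$ give $DY_N^\top b\in Z$. Now apply (2). □

We can now prove the main result of this section.

**Theorem 3.6.** *Suppose that Assumption 3.2 holds and that $\mathcal R$ separates points. Let $u\in\mathcal R^\ast$. Then, for a.a. $x\in\Omega_+$, there is no $\zeta\ne0$ with*

$$\nabla u(x)\pm\zeta\in D(x),\qquad g(x,\nabla u(x)+\zeta)+g(x,\nabla u(x)-\zeta)\le2g(x,\nabla u(x)).\tag{5}$$

*Proof.* Put $q_{ij}:=(v_i+v_j)/2-u$. For $c>0$, let $E_c$ be the measurable set of all $x\in\Omega_+$ such that, for every $k\in\mathbb N$, some pair $i,j$ satisfies at $x$

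$$|\nabla v_i-\nabla v_j|>2c,\qquad|\nabla q_{ij}|<\tfrac1k,\qquad\tfrac12\big(g(\nabla v_i)+g(\nabla v_j)\big)<g(\nabla u)+\tfrac1k .$$

For $x\in\Omega_+$, the function $g(x,\cdot)$ is finite, hence continuous, on the interior of $D(x)$. Suppose that (5) holds with $|\zeta|>c$ and $g(x,\nabla u(x))<\infty$. Move the points $\nabla u(x)\pm\zeta$ slightly towards an interior point of $D(x)$, and approximate the results by points $\nabla v_n(x)$. This shows $x\in E_c$.

It therefore suffices to prove $|E_c|=0$. Fix $c>0$ and $\tau\in(0,1)$.

*Step 1: Contact sets.* We cover $E_c$, up to a null set, by countably many measurable subsets $A$ with the following property. There are indices $i,j,N$ and a function $Q\colon\mathbb R^N\to\mathbb R$ with $\operatorname{Lip}Q\le\tau r_N/2$ such that, on $A$,

$$q_{ij}=Q\circ Y_N,\qquad|\nabla v_i-\nabla v_j|>2c,\qquad\tfrac12\big(g(\nabla v_i)+g(\nabla v_j)\big)<g(\nabla u)+\tau.\tag{6}$$

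For $x\in E_c\subset\Omega_+$, there are $N$ and a rational $\sigma>0$ with $|DY_N(x)e|\ge\sigma|e|$ for all $e\in\mathbb R^d$. Next, there are $i,j$ that satisfy the two inequalities in (6) and $|\nabla q_{ij}(x)|<\tau r_N\sigma/4$. Split $E_c$ into countably many sets according to $(N,\sigma,i,j)$.

Split further into sets on which $(Y_N,q_{ij})$ and its derivative agree with a $C^1$ map and its derivative. Finally, intersect with countably many sufficiently small balls. On each resulting set $A$,

$$|Y_N(x)-Y_N(x')|\ge\tfrac\sigma2|x-x'|,\qquad|q_{ij}(x)-q_{ij}(x')|\le\tfrac{\tau r_N\sigma}4|x-x'|.$$

Thus, on $A$, the function $q_{ij}$ is a $(\tau r_N/2)$-Lipschitz function of $Y_N$. McShane's extension theorem provides $Q$.

Make the sets disjoint and keep finitely many, $A_1,\dots,A_M$, with $|E_c\setminus\bigcup_lA_l|<\tau$. Denote their data by $i_l,j_l,N_l,Q_l$, and put $A_0:=\Omega\setminus\bigcup_{l\ge1}A_l$.

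*Step 2: Cutoffs.* Since $\mathcal R$ separates points, $A_0,\dots,A_M\in\mathcal G$. For large $N$, this partition is approximated in measure by the preimages under $Y_N$ of disjoint Borel sets. By inner regularity, we may take these to be compact sets $H_0,\dots,H_M$.

For $l\ge1$, choose Lipschitz functions $\beta_l\colon\mathbb R^N\to[0,1]$ with disjoint supports that equal $1$ on $H_l$ and vanish on $H_0$. Put $\eta_l:=\beta_l\circ Y_N$. Then $\sum_l\eta_l\le1$, and $\eta_l=\chi_{A_l}$ for all $l\ge1$ outside a set $B$ whose measure can be made arbitrarily small. We arrange that

$$|B|<\tau,\qquad\int_B\Big(g(\nabla u)+\sum_{l=1}^M\big(g(\nabla v_{i_l})+g(\nabla v_{j_l})\big)\Big)dx<\tau.\tag{7}$$

*Step 3: The competitor.* Let $\delta\in(0,\tau)$. Let $P_l$ be a zigzag of $v_{i_l}$ and $v_{j_l}$ with the smaller energy on $A_l$. By (6),

$$\int_{A_l}g(\nabla P_l)\,dx\le\int_{A_l}g(\nabla u)\,dx+\tau|A_l|.\tag{8}$$

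Define

$$h_l:=T_\delta\big(P_l-u-Q_l\circ Y_{N_l}\big),\qquad h:=\sum_{l=1}^M\eta_lh_l .$$

The function $h$ is a Lipschitz function, bounded by $\delta$, of finitely many elements of $V$. By (2), there is a constant $h_0$ with $|h_0|\le\delta$ and $h-h_0\in V$. We set

$$w:=(1-\tau)(u+h-h_0)+\tau v_*\in\mathcal U.$$

*Step 4: The energy of $w$.* Let $\theta_l$ be the characteristic function of $\{|h_l|<\delta\}$. On $A_l$, the first relation in (6) gives

$$h_l=\pm s_\delta\big((v_{i_l}-v_{j_l})/2\big),\tag{9}$$

so $\theta_l=1$ there. We have $\nabla u+\nabla h=a+z$ with

$$a:=\Big(1-\sum_l\eta_l\theta_l\Big)\nabla u+\sum_l\eta_l\theta_l\nabla P_l,\qquad z:=-\sum_l\eta_l\theta_l\nabla(Q_l\circ Y_{N_l})+\sum_lh_l\nabla\eta_l .$$

By Lemma 3.5, the first sum in $z$ lies in $\frac\tau2Z$. The second lies in $\delta LZ$, where $L:=\sum_l\operatorname{Lip}\beta_l/r_N$ does not depend on $\delta$. Choose $\delta$ so that $\delta L\le\tau/2$. Then $z\in\tau Z$, and convexity yields

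$$g(\nabla w)=g\Big((1-\tau)a+\tau\big(\nabla v_*+\tfrac{1-\tau}\tau z\big)\Big)\le g(a)+2\tau m .$$

Outside $B$, the field $a$ equals $\nabla P_l$ on $A_l$ and $\nabla u$ on $A_0$. On $B$, it is a convex combination of $\nabla u$ and the $\nabla P_l$. Hence, (7) and (8) give

$$I_g(w)\le I_g(u)+\tau\big(|\Omega|+1+2\|m\|_{L^1}\big).$$

*Step 5: Conclusion.* As $\tau\to0$, we have $w\to u$ in $L^p(\Omega)$. Step 4 and lower semicontinuity imply $\rho(w,u)\to0$.

On the other hand, $h=h_l$ on $A_l\setminus B$. Thus, (9) and (6) give $|\nabla h|>c$ a.e. there, and

$$\|\nabla w-\nabla u\|_{L^1}\ge(1-\tau)\,c\,(|E_c|-2\tau)-\tau\|\nabla v_*-\nabla u\|_{L^1}.$$

Since $u\in\mathcal R^\ast$, the left-hand side tends to zero. Therefore, $|E_c|=0$. □

### 3.4 Degenerate constraints in the plane

Theorem 3.6 gives no information where $D(x)$ has empty interior. For bounded constraints in the plane, we can treat this set as well.

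Let $\mathcal T$ be the space of compactly supported $\mathbb R^2$-valued finite measures on $\mathbb R^2$ whose divergence is a finite measure. We use the planar case of [De Philippis and Rindler, 2016, Corollary 1.12], which goes back to Alberti [1993]:

> Let $T,T'\in\mathcal T$, and let $\mu$ be a positive Radon measure with $\mu\ll|T|$ and $\mu\ll|T'|$. If the polar vectors of $T$ and $T'$ are linearly independent $\mu$-a.e., then $\mu$ is absolutely continuous with respect to Lebesgue measure.

**Lemma 3.7.** *Let $d=2$, and let $F=(y_1,y_2)\colon\Omega\to\mathbb R^2$ be Lipschitz. Suppose that $\nabla y_1$ and $\nabla y_2$ are nonzero and point in opposite directions on a set $E$ of positive measure. Let $R$ be a closed square containing $F(\Omega)$ and $0$. Then there is $c>0$ such that, for all small $\tau>0$, some $\Phi\in C^1(\mathbb R^2)$ satisfies*

$$|\Phi|<\tau\ \text{ and }\ \nabla\Phi\in(0,\tfrac13)^2\ \text{ on }R,\qquad\int_\Omega\partial_1\Phi(F)\,|\nabla y_1|\,dx\ge c .$$

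*Proof.* We may assume that $E$ is compact. By the area formula, $F(E)$ is a null set. Put $E':=F^{-1}(F(E))$, and let $\nu$ be the image under $F$ of Lebesgue measure on $E'$. This measure is singular.

By the quoted theorem, the densities $dT/d\nu$ of any two elements of $\mathcal T$ are parallel $\nu$-a.e. Choose a sequence in $\mathcal T$ that maximizes the $\nu$-measure of the set where at least one density is nonzero. Taking a unit normal to the first nonzero density, and any unit vector where all vanish, we obtain a Borel unit vector field $n$ with

$$n\cdot\frac{dT}{d\nu}=0\quad\nu\text{-a.e., for every }T\in\mathcal T.\tag{10}$$

For $\psi\in C_c^1(\Omega)$ and $k\in\{1,2\}$, let $T$ be the image of $\psi\,\partial_kF\,dx$ under $F$. It belongs to $\mathcal T$, since $\int\nabla\Phi\cdot dT=-\int\partial_k\psi\,\Phi(F)\,dx$ for all $\Phi\in C^1(\mathbb R^2)$. Its restriction to $F(E)$ is absolutely continuous with respect to $\nu$. Thus, (10) gives

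$$\int_{E'}\psi\,n(F)\cdot\partial_kF\,dx=0.$$

It follows that $n_1(F)\nabla y_1+n_2(F)\nabla y_2=0$ a.e. on $E'$, and so $n_1(F)n_2(F)>0$ a.e. on $E$.

Set $b:=\frac14(|n_1|,|n_2|)$ where $n_1n_2>0$, and $b:=0$ elsewhere. Then $b$ also satisfies (10), and

$$2c:=\int_{E'}b_1(F)|\nabla y_1|\,dx>0.$$

Let $O\subset C(R)\times C(R;\mathbb R^2)$ be the set of pairs $(\phi,G)$ with $|\phi|<\tau$ and $G\in(0,\frac13)^2$ on $R$, and with $\|G-b\|_{L^1(\nu)}<\tau$. This set is nonempty, open, and convex. It suffices to show that $O$ contains a pair $(\Phi,\nabla\Phi)$, because the integral in the lemma is then at least $2c-\tau\|\nabla y_1\|_{L^\infty}$.

Suppose not. The Hahn–Banach theorem provides a nonzero pair of measures $(\sigma,T)$ on $R$ that annihilates all pairs $(\Phi,\nabla\Phi)$ and is nonnegative on $O$. In particular, $T\in\mathcal T$.

Let $S$ be a Borel set that carries $\nu$ and is null for the $\nu$-singular part of $T$. Choose continuous $G_k\colon R\to[0,\frac14]^2$ converging to $b\chi_S$ in $L^1(\nu+|T|)$. By (10), $\int G_k\cdot dT\to0$.

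Let $|\phi|<\tau$, and let $H\colon R\to(0,\frac13)^2$ be continuous. For small $t>0$ and large $k$, the pair $(\phi,(1-t)G_k+tH)$ lies in $O$. Hence,

$$\int\phi\,d\sigma+t\int H\cdot dT\ge0 .$$

Letting $t\to0$ gives $\sigma=0$. The inequality then shows that both components of $T$ are nonnegative measures. Testing with linear $\Phi$ gives $T(R)=0$. Thus, $T=0$, a contradiction. □

**Theorem 3.8.** *Let $K$ be measurable, with closed convex values contained in a fixed ball, and let $\mathcal R:=\mathcal S_K$ be nonempty. Suppose that $d\le2$ or that $\mathcal R$ is nondegenerate. Then the functions $u\in\mathcal R$ with $\nabla u\in\operatorname{ext}D_{\mathcal R}$ a.e. are uniformly dense in $\mathcal R$.*

*Proof.* Take $g:=\iota_K$. The functions in $\mathcal R$ are uniformly Lipschitz. Hence, $\rho$-convergence is uniform convergence, and $\mathcal R$ separates points by Lemma 3.3.

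Let $u\in\mathcal R^\ast$. Theorem 3.6 gives $\nabla u\in\operatorname{ext}D$ a.e. on $\Omega_+$, and this is trivial where $D$ is a singleton. By Lemma 3.4, it remains to consider $d=2$ and the set where $D(x)$ is a segment.

Suppose that $\nabla u(x)$ is not an endpoint of this segment on a set of positive measure. Then there are $i,j$ such that $y_1:=v_i-u$ and $y_2:=v_j-u$ satisfy the assumptions of Lemma 3.7. Take $\Phi$ from that lemma and a smooth function $\eta$ with $\frac12\partial_1\Phi<\eta<\partial_1\Phi$ on $R$. Define

$$w^\pm:=u+\Phi(F)-\Phi(0)\pm\eta(F)\,s_\delta(y_1)\in\mathcal U.$$

For small $\delta<\tau$, we have $\nabla w^\pm=\nabla u+\mu_1^\pm\nabla y_1+\mu_2^\pm\nabla y_2$ with $\mu_1^\pm\in(0,\frac23)$ and $\mu_2^\pm\in(0,\frac13)$. This is a convex combination of $\nabla u$, $\nabla v_i$, and $\nabla v_j$, so $w^\pm\in\mathcal R$. Moreover, for small $\delta$,

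$$\|\nabla w^+-\nabla w^-\|_{L^1}\ge2\int_\Omega\eta(F)|\nabla y_1|\,dx-O(\delta)\ge\frac c2 .$$

Both $w^+$ and $w^-$ converge uniformly to $u$ as $\tau\to0$. This contradicts $u\in\mathcal R^\ast$. □

## 4 Weak sequential closure and relaxation

### 4.1 The pointwise formula

For a normal integrand $f$, let $\mathcal R_f:=\operatorname{dom}I_{\gamma_f}$. We call $f$ *reduced* if $\mathcal R_f$ is nonempty and, for a.a. $x$, we have $f(x,\cdot)=+\infty$ outside $D_{\mathcal R_f}(x)$.

**Theorem 4.1.** *Let $f$ be a reduced normal integrand such that $\mathcal R_f$ is nondegenerate. Suppose that $p>d-1$ or, more generally, that $\mathcal R_f$ separates points. Then*

$$\bar I_f(u)=\begin{cases}\displaystyle\int_\Omega\operatorname{co}f(x,\nabla u)\,dx&\text{if }u\in\mathcal R_f,\\[1mm]+\infty&\text{if }u\in\mathcal U\setminus\mathcal R_f.\end{cases}\tag{11}$$

*Proof.* Fix $\varepsilon\in(0,1]$ and put $g:=g_\varepsilon$. By (4), Assumption 3.2 holds with $\mathcal R=\mathcal R_f$. This set separates points, by assumption or by Lemma 3.3.

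Let $u\in\mathcal R^\ast$. For a.a. $x$, there is a convex combination $\nabla u(x)=\sum_i\lambda_i\xi_i$, with distinct $\xi_i$ and positive $\lambda_i$, such that

$$g(x,\nabla u(x))=\sum_i\lambda_if_\varepsilon(x,\xi_i).$$

Since $f$ is reduced, all $\xi_i$ lie in $D(x)$. If there are at least two of them, then $x\in\Omega_+$ by nondegeneracy. In that case, $\zeta:=\min(\lambda_1,\lambda_2)(\xi_1-\xi_2)$ satisfies (5). By Theorem 3.6, this happens only on a null set. Therefore, $I_{f_\varepsilon}=I_g$ on $\mathcal R^\ast$.

Lemma 3.4 now gives $\bar I_{f_\varepsilon}\le I_g$. The reverse inequality holds because $I_g\le I_{f_\varepsilon}$ and $I_g$ is lower semicontinuous. Finally, let $\varepsilon\searrow0$ and use (4), together with dominated convergence for $u\in\mathcal R_f$. □

Every functional that is not identically $+\infty$ has a reduced integrand. This leads to formula (1).

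**Corollary 4.2.** *Let $f$ be a normal integrand and $\mathcal A:=\operatorname{dom}I_f\ne\varnothing$. Suppose that $p>d-1$ and $\mathcal A$ is nondegenerate, or that $\mathcal A$ has a Slater point. Then $\bar I_f$ is given by (11) with $f$ replaced by $f+\iota_{D_{\mathcal A}}$. In particular, if $\mathcal A=\mathcal S_C$ satisfies these assumptions, then*

$$\operatorname{cl}_w^{\rm seq}\mathcal S_C=\Big\{u\in\mathcal U\ \Big|\ \int_\Omega\gamma_{C(x)\cap D_{\mathcal A}(x)}(\nabla u(x))\,dx<\infty\Big\}.$$

*Proof.* Put $\tilde f:=f+\iota_{D_{\mathcal A}}$. Then $I_{\tilde f}=I_f$ and $\mathcal A\subset\mathcal R_{\tilde f}\subset\mathcal S_{D_{\mathcal A}}$. Hence, $\mathcal R_{\tilde f}$ has the gradient hull $D_{\mathcal A}$, and $\tilde f$ is reduced. A Slater point of $\mathcal A$ is also a Slater point of $\mathcal R_{\tilde f}$. Thus, Theorem 4.1 applies. □

In the next case, the gradient hull need not be computed and $p$ is unrestricted.

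**Corollary 4.3.** *Let $u_0$ be Lipschitz, and let $f$ be a normal integrand with $\gamma_f(\cdot,\xi)\in L^1(\Omega)$ for every $\xi\in\mathbb R^d$. Then (11) holds. In particular, if $f(\cdot,\xi)\in L^1(\Omega)$ for every $\xi$ and $f(x,\xi)\ge c|\xi|^p$ for some $c>0$, then*

$$\bar I_f(u)=\int_\Omega f^{**}(x,\nabla u)\,dx\qquad\forall u\in\mathcal U.$$

*Proof.* On a cube in $\mathbb R^d$, the convex function $\gamma_f(x,\cdot)$ is bounded by the sum of its values at the vertices. Hence, $u_0+C_c^1(\Omega)\subset\mathcal R_f$. It follows that $u_0$ is a Slater point and $D_{\mathcal R_f}=\mathbb R^d$, so Theorem 4.1 applies. Under the additional assumptions, $\operatorname{co}f=f^{**}\le\gamma_f\le(1+1/c)\operatorname{co}f$. □

Theorem 4.1 also yields the Weierstrass condition. Under its assumptions, let $J\colon\mathcal U\to\mathbb R$ be weakly sequentially continuous, and let $\bar u\in\operatorname{dom}I_f$ minimize $J+I_f$ locally with respect to the $L^p$ norm. Then $\bar I_f(\bar u)=I_f(\bar u)$, and therefore $f(x,\nabla\bar u)=\operatorname{co}f(x,\nabla\bar u)$ a.e.

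### 4.2 Bounded constraints and supremal functionals

For bounded constraints, the closures above coincide with the uniform closure.

**Theorem 4.4.** *Let $C$ be measurable, with closed values contained in a fixed ball.*

*(i) Let $\mathcal R:=\mathcal S_{\operatorname{conv}C}$ be nonempty. Suppose that $d\le2$ or that $\mathcal R$ is nondegenerate. Then $\mathcal S_C$ is uniformly dense in $\mathcal R$ if and only if*

$$\operatorname{ext}D_{\mathcal R}(x)\subset C(x)\quad\text{for a.a. }x\in\Omega.$$

*(ii) Let $\mathcal A:=\mathcal S_C$ be nonempty. Suppose that $d\le2$ or that $\mathcal A$ is nondegenerate. Then the uniform closure of $\mathcal A$ is $\{u\in\mathcal U\mid\nabla u\in D_{\mathcal A}\text{ a.e.}\}$.*

*Proof.* Suppose that $\mathcal A=\mathcal S_C$ is nonempty. Almost everywhere, $D_{\mathcal A}(x)$ is the convex hull of a compact subset of $C(x)$. Hence, $\operatorname{ext}D_{\mathcal A}\subset C$ a.e. Moreover, $\mathcal S_{D_{\mathcal A}}$ is uniformly closed, contains $\mathcal A$, and has the gradient hull $D_{\mathcal A}$. Theorem 3.8 with $K=D_{\mathcal A}$ proves (ii).

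In (i), sufficiency is Theorem 3.8 with $K=\operatorname{conv}C$. Conversely, if $\mathcal A$ is dense in $\mathcal R$, then $\mathcal A\subset\mathcal R\subset\mathcal S_{D_{\mathcal A}}$. Thus, $D_{\mathcal R}=D_{\mathcal A}$, and the extreme points of this set lie in $C$. □

**Remark 4.5.** The criterion in (i) involves only the solutions of the convex problem, and it contains the classical case. Suppose that $\operatorname{conv}C$ is continuous, $u_0\in C^1(\overline\Omega)$, and $\nabla u_0\in\operatorname{int}\operatorname{conv}C$ everywhere. Let $\xi\in\operatorname{int}\operatorname{conv}C(x_0)$. For a cutoff $\eta$ concentrated near $x_0$ and small $\delta$, the function

$$u_0+\eta\,T_\delta\big((\xi-\nabla u_0(x_0))\cdot(x-x_0)\big)$$

belongs to $\mathcal R$, is $C^1$ near $x_0$, and has gradient $\xi$ at $x_0$. A countable covering gives $D_{\mathcal R}=\operatorname{conv}C$ a.e., so the criterion holds.

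**Corollary 4.6.** *Let $h$ be a normal integrand with $h(x,\xi)\ge c|\xi|$ for some $c>0$. Assume that $H(u):=\operatorname{ess\,sup}_\Omega h(x,\nabla u)$ is not identically $+\infty$ on $\mathcal U$. If $d\ge3$, assume also that the functions $h(x,\cdot)$, $x\in\Omega$, are finite and uniformly equicontinuous on bounded sets. Then the lower semicontinuous envelope $\bar H$ of $H$ for uniform convergence has the form*

$$\bar H(u)=\operatorname{ess\,sup}_\Omega\bar h(x,\nabla u),$$

*where $\bar h$ is a normal integrand with convex sublevel sets.*

*Proof.* For rational $t>\inf H$, let $\mathcal A_t:=\{H\le t\}$ and $D_t:=D_{\mathcal A_t}$. Outside a null set, the sets $D_t(x)$ increase with $t$. If $d\ge3$, any $v$ with $H(v)<t$ is a Slater point of $\mathcal A_t$. Thus, in every dimension, Theorem 4.4(ii) identifies the closure of $\mathcal A_t$ with $\mathcal S_{D_t}$.

Define $\bar h(x,\xi):=\inf\{t\mid\xi\in D_t(x)\}$. For $s\ge\inf H$, we have

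$$\{\bar h(x,\cdot)\le s\}=\bigcap_{t>s}D_t(x),\qquad\{\bar H\le s\}=\bigcap_{t>s}\mathcal S_{D_t}.$$

For $s<\inf H$, both sublevel sets are empty. This proves the claim. □

### 4.3 Counterexamples

The first three examples show that none of the three assumptions of Theorem 4.1 can be omitted. The last one shows that the weak closure, unlike the weak sequential closure, need not admit a pointwise description under these assumptions. In all of them, $\mathcal U=W^{1,p}(\Omega)$.

**Example 4.7** (Reduction). This construction is well known in the theory of intrinsic distances, compare Garroni et al. [2006]. Let $\Omega=(0,1)^2$. Choose an open set $O\subset\Omega$ with $|O|<1$ that contains all segments in $\Omega$ with rational endpoints. Let $C(x)$ be the circle around the origin of radius $1$ for $x\in O$, and of radius $2$ otherwise.

Every solution of the convexified inclusion is continuous and $1$-Lipschitz along the rational segments. Hence, it is $1$-Lipschitz on $\Omega$. Thus, $\mathcal S_C=\varnothing$, although $0$ is a Slater point of $\mathcal R_{\iota_C}$. ◊

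**Example 4.8** (Nondegeneracy). Let $\Omega=(0,1)\times(0,2)$. Put $f(x,\xi):=+\infty$ unless $\xi_2=0$ and $|\xi_1|\le1$. For these $\xi$, let $f(x,\xi):=1-\xi_1^2$ if $x_2<1$, and $f(x,\xi):=\xi_1^2$ otherwise.

The integrand is reduced and $p>d-1$. Functions of finite energy depend only on $x_1$, so $I_f=1$ on its domain. However, the right-hand side of (11) vanishes at $u=0$. ◊

**Example 4.9** (The exponent $d-1$). Let $d\ge3$ and $1<p\le d-1$. We use thin fibers to tie distant points together, as in the nonlocal homogenization limits of Bellieud and Bouchitté [1998].

*Construction.* Let $\Omega=(0,2)\times(0,1)^{d-1}$, and write $x=(s,z)$ with $z=(z',t)$ and $s,t\in\mathbb R$. Let $J\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Denote its gaps by $I_k$ and their midpoints by $t_k$.

Choose $(s_k,z_k')\in(0,1)^{d-1}$ such that every point of $[0,1]^{d-1}\times J$ is a cluster point of the sequence $(s_k,z_k',t_k)$. For instance, use the $n$-th member of a dense sequence for all gaps of generation $n$. Put $z_k:=(z_k',t_k)$, and choose $r_k>0$ with $B(z_k,3r_k)\subset(0,1)^{d-2}\times I_k$.

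Points of $\mathbb R^{d-1}$ have zero $p$-capacity. Hence, there are $\psi_k\in C_c^\infty(B(z_k,r_k);[0,1])$ that equal $1$ on a ball $B_k$ around $z_k$ and satisfy $\int|\nabla\psi_k|^p\,dz\le2^{-k}$. Let $K(s,z)$ consist of all $\xi$ with

$$|\xi|\le1+\sum_k\operatorname{dist}(s,s_k+\mathbb Z)\,|\nabla\psi_k(z)|,\qquad|\xi_1|\le r_k\ \text{ if }z\in B_k .$$

Put $\mathcal A:=\mathcal S_K$ and $D:=D_{\mathcal A}$.

*The hull $D$ has interior almost everywhere.* If $\Phi$ is $1$-Lipschitz and $1$-periodic in $s$, then

$$\Phi(s,z)+\sum_k\psi_k(z)\big(\Phi(s_k,z)-\Phi(s,z)\big)$$

belongs to $\mathcal A$ and equals $\Phi$ for $t\in J$. Taking $\Phi=a\operatorname{dist}(s,\mathbb Z)+b\cdot z$ with $a^2+|b|^2\le1$ shows that $D$ is the unit ball a.e. on $\{t\in J\}$. Moreover, $\mathcal A$ contains small multiples of all test functions supported in a slab $\{t\in I_k\}$. Thus, $D$ has interior a.e. in these slabs as well.

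*Every $u\in\mathcal A$ is periodic on $\{t\in J\}$.* In the slab $\{t\in I_k\}$, the function $u$ is Lipschitz. It is $r_k$-Lipschitz along the axis $z=z_k$, and $1$-Lipschitz on the sections $s=s_k$ and $s=s_k+1$. With $\hat t_k:=t_k+2r_k$, this gives

$$|u(s_k+1,z_k',\hat t_k)-u(s_k,z_k',\hat t_k)|\le5r_k .$$

The traces of $u$ on the sections $t=\hat t_k$ are $1$-Lipschitz, and traces depend continuously on the height in $L^p$. Hence, they converge uniformly along any subsequence for which $\hat t_k$ converges. The choice of the cluster points now gives $u(s+1,z)=u(s,z)$ for $s\in(0,1)$ and $t\in J$. The same identity holds a.e. there for $\nabla u$.

*Failure of the formula.* Put $f(x,\xi):=+\infty$ for $\xi\notin D(x)$. For $\xi\in D(x)$, let

$$f(x,\xi):=\begin{cases}1-|\xi|^2&\text{if }t\in J,\ s<1,\\|\xi|^2&\text{if }t\in J,\ s\ge1,\\0&\text{if }t\notin J.\end{cases}$$

Then $\mathcal R_f=\mathcal A$ is nondegenerate and $f$ is reduced. By periodicity, $I_f=|J|>0$ on $\mathcal A$. The right-hand side of (11) vanishes at $u=0$. ◊

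**Example 4.10** (The weak closure). Let $\Omega=(-1,1)^2$ and

$$C(x):=\{0\}\cup\{\xi\mid|x_2|\,|\xi|^{p-1}\ge1\}.$$

The set $\mathcal R_{\iota_C}$ contains all test functions supported away from the line $x_2=0$. Its gradient hull is therefore $\mathbb R^2$, and Theorem 4.1 gives $\operatorname{cl}_w^{\rm seq}\mathcal S_C=\mathcal R_{\iota_C}$.

Every $u\in\mathcal S_C$ satisfies $\int_\Omega|\nabla u|/|x_2|\,dx<\infty$, so its trace on that line is constant. This is a closed linear condition. Hence, $\operatorname{cl}_w\mathcal S_C$ is a proper subset of $W^{1,p}(\Omega)$ with gradient hull $\mathbb R^2$. It is not of the form $\mathcal S_K$ for any closed convex-valued $K$, in contrast to the Lebesgue space formula in [Mehlitz and Wachsmuth, 2017, Lemma 3.6]. ◊

We do not know whether nondegeneracy can be omitted from Theorem 4.4 when $d\ge3$.
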